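# Learning Linear Gaussian DAG Models with Soft Interventions and without Faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many interventional experiments are needed to learn a linear Gaussian causal model on $p$ variables when neither faithfulness nor genericity is assumed. All variables are observed, observational data are available, and the targets are known and chosen in one batch. Each experiment may change the mechanisms of its targets in its own arbitrary way, provided that it does change them. If the graph is known to be a polytree, the classical $\lceil\log_2p\rceil$ experiments still suffice. For arbitrary DAGs, the best deterministic design has exactly $p-1$ experiments, and the best randomized design has $\Theta(\log^2p)$. The orders $p$ and $\log^2p$ are already forced by skeletons of treewidth two, or of treewidth three if all means are zero. The upper bounds for arbitrary DAGs are attained in polynomial time. For centered models with bounded parameters and lower bounds on the strength of edges and interventions, we also give a uniform finite-sample guarantee.

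## 1 Introduction

The main reason to perturb many variables at once is economy. Under faithfulness, about $\log_2p$ experiments determine a causal graph on $p$ variables [6, 9]. In linear models with perfect interventions, logarithmically many suffice even without faithfulness [11]. Many real interventions, however, are soft: they alter a mechanism in an unknown way without cutting its edges. The effects of several such interventions can cancel. Consistency results for this setting exclude cancellation by assumption [21, 23], but assumptions of this kind can be close to failing on a large part of the parameter space [19].

Tramontano, Waldmann, Drton and Duarte [18] learn Gaussian polytrees from arbitrary soft interventions by local tests. They name two challenges that remain: dropping genericity assumptions, and treating broader classes of graphs. We address both, and find that polytrees occupy a special position. Without genericity, logarithmically many experiments suffice for treewidth one, but no longer for treewidth two.

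Our main result is that, for designs chosen in one batch, $\Theta(\log^2p)$ randomized experiments are necessary and sufficient to learn an arbitrary linear Gaussian DAG. Besides full observation and known targets, we assume only that edges have nonzero coefficients and that targeted mechanisms change. Randomization is essential, since a deterministic design needs $p-1$ experiments, no fewer than with single targets.

The reason is that interventions collide much like transmissions in a radio network. A variable always detects an intervention on exactly one of its children, whereas two or more interventions can mask each other. We construct Gaussian models in which this masking hides the causal direction from the entire joint distribution, and hence from every method.

## 2 Related work

The logarithmic bound for perfect interventions under faithfulness is due to Eberhardt, Glymour and Scheines [6]. Adaptive, randomized and size-constrained versions appear in [10, 17]. Interventional Markov equivalence was characterized in [9] and extended to soft interventions in [23]. It compares whole models, so inequivalent graphs may still share particular distributions. Eberhardt and Scheines [7] show that, under faithfulness, one experiment with independently randomized soft interventions suffices. That experiment involves many different target sets, which we count separately, as do [18, 23].

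Without faithfulness, Hyttinen, Eberhardt and Hoyer [11] identify linear models from perfect interventions. More recently, Mazaheri, Zhang and Uhler [14] use $O(p^2)$ hard interventions under a weakened faithfulness condition, and Li [12] counts the targets needed when interventions change variances in the presence of confounding. Observational polytree learning goes back to [16], with sample complexity results in [13, 22]. We know of no earlier tight bound on the number of multi-target soft interventions without faithfulness.

Several of our tools are borrowed. Differences of precision matrices are used to locate changed mechanisms in [8, 21], and [8] combines them with the removal of sinks. The fact that a changed mechanism can reveal its parents underlies the score-based method of [20]. Our estimator adapts the linear program of [3].

On the combinatorial side, our random design is modeled on the Decay protocol [2]. Lemma 4.11 adapts the radio broadcast lower bound of Alon, Bar-Noy, Linial and Peleg [1], and we use it against randomized procedures as Newport [15] does. We also use selective families [4] and stopping sets [5]. Our contribution is to show that these objects govern causal identifiability, chiefly through the constructions in Lemmas 4.5 and 4.9.

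## 3 Preliminaries

### 3.1 Notation for Graphs

Let $G$ be a DAG on $V=\{1,\dots,p\}$, where $p\ge2$. We write $\mathrm{pa}(v)$ and $\mathrm{ch}(v)$ for parents and children. A *sink* has no children. A set $R$ is *ancestral* if it contains the parents of all its members, and $G[R]$ is the subgraph that it induces.

The *treewidth* of $G$ is that of its skeleton. The DAGs of treewidth at most one are the *polyforests*, and the connected ones are the polytrees. Logarithms are natural unless a base is shown.

### 3.2 Linear Structural Causal Models

A *system* on $G$ specifies, for every target set $I\subseteq V$, structural equations

$$X_v=\nu_v^I+\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}^IX_u+\varepsilon_v,\qquad \varepsilon_v\sim\mathcal N(0,\omega_v^I),\quad\omega_v^I>0,$$

with independent errors. The conditional density $f_v^I$ of $X_v$ given its parents is the *mechanism* of $v$. The joint law $P^I$ has density $\prod_vf_v^I$, and $P^\emptyset$ is the observational law. We require:

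- **(A1)** $\lambda^\emptyset_{uv}\neq0$ for every edge $u\to v$.
- **(A2)** $f_v^I\ne f_v^\emptyset$ if and only if $v\in I$.

Neither condition excludes cancellation between paths or between interventions. As in [18, 23], the new mechanism of a target may depend on $I$.

A system is *centered* if all intercepts $\nu_v^I$ vanish. The formal model of [18] is centered, while its simulations also shift means. In our constructions, a target whose new mechanism is left unspecified has its error variance doubled. A vertex that is not mentioned is isolated and observationally standard normal.

### 3.3 Interventions

A *design* is a family $\mathcal I\subseteq2^V$ containing $\emptyset$. Its *size* is the number of its nonempty members. It reveals the laws $P^I$ for $I\in\mathcal I$. Two systems *agree* on $\mathcal I$ if they have the same $P^I$ for all $I\in\mathcal I$.

**Definition 3.1.** Let $\mathcal G$ be a class of DAGs on $V$.

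1. A design *identifies* $\mathcal G$ if any two systems with graphs in $\mathcal G$ that agree on it have the same graph. The least size of such a design is $m_{\rm det}(\mathcal G)$.
2. A *learner of size $m$* draws a random design of size at most $m$, receives the laws that it reveals, and returns a graph. We write $m_{\rm rand}(\mathcal G)$ for the least size of a learner that is correct with probability at least $2/3$ on every system with graph in $\mathcal G$.

**Example 3.2.** Cancellation occurs even in polytrees. Let $P^\emptyset$ be a centered Gaussian Markov chain on $1,2,3$ with unit variances and neighbor correlations $\rho\in(0,1)$. Let $P^{\{1,3\}}$ be its translate by $(1,\rho,1)$. The graph $1\to2\to3$ explains this with intercepts $(1,0,1-\rho^2)$, and the reversed graph explains it with $(1-\rho^2,0,1)$. Yet $\{1,3\}$ separates the endpoints of both edges, so the two graphs are not interventionally Markov equivalent.

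## 4 Learning Causal Models without Faithfulness

**Theorem 4.1.** For systems satisfying (A1) and (A2), the following bounds hold with absolute constants.

| Class $\mathcal G$ | $m_{\rm det}(\mathcal G)$ | $m_{\rm rand}(\mathcal G)$ |
|---|---|---|
| Polyforests | $\lceil\log_2p\rceil$ | $\Theta(\log p)$ |
| Treewidth $\le2$ and in-degree $\le3$ | $\Theta(p)$ | $\Theta(\log^2p)$ |
| All DAGs | $p-1$ | $\Theta(\log^2p)$ |
| Out-degree $\le\Delta$, where $1\le\Delta<p$ | $\Theta(\Delta\log(2p/\Delta))$ | $O(\log(2\Delta)\log p)$ |

The same table holds for centered systems, with treewidth $\le3$ and in-degree $\le4$ in the second row.

Section 4.1 gives the randomized upper bounds. Sections 4.2–4.4 treat deterministic designs, and Section 4.5 gives the randomized lower bounds.

### 4.1 Learning a Sink

**Lemma 4.2.** If $v\in I$, then $f_v^I/f_v^\emptyset$ depends on $x_u$ for every $u\in\mathrm{pa}(v)$.

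*Proof.* Suppose that it does not depend on $x_u$, and fix the values of the other parents. The ratio is then a function $g(x_v)$, and $\int gf_v^\emptyset\,dx_v=1$ for every $x_u$. By (A1), the mean of $f_v^\emptyset$ runs through $\mathbb R$ as $x_u$ varies. Completeness of the normal location family gives $g=1$. This holds for all values of the other parents, contradicting (A2). ∎

Call $u\in R$ *stable in $R$* if the conditional law of $X_u$ given $X_{R\setminus\{u\}}$ is the same under all $P^I$ with $I\in\mathcal I$ and $u\notin I$.

**Lemma 4.3.** Let $R$ be ancestral. Every sink of $G[R]$ is stable in $R$. A vertex $u\in R$ is not stable in $R$ if some $I\in\mathcal I$ satisfies

$$u\notin I,\qquad |I\cap\mathrm{ch}(u)\cap R|=1.\tag{1}$$

*Proof.* The ratio of the densities of $X_R$ under $P^I$ and $P^\emptyset$ is $\prod_{v\in I\cap R}f_v^I/f_v^\emptyset$. The two conditional laws coincide exactly when this ratio is free of $x_u$. If $u\notin I$, only children of $u$ contribute factors involving $x_u$. For a sink there is no such factor. Under (1) there is exactly one, and it depends on $x_u$ by Lemma 4.2. ∎

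**Algorithm 1.** Start with $R=V$ and repeat until $R$ is empty:

1. Take the smallest vertex $u$ that is stable in $R$. If there is none, stop with failure.
2. Regress $X_u$ on $X_{R\setminus\{u\}}$ under $P^\emptyset$. Declare the variables with nonzero coefficients to be the parents of $u$.
3. Remove $u$ from $R$.

The work is dominated by at most $p|\mathcal I|$ matrix inversions.

The *peeling sequence* of $G$ consists of the ancestral sets obtained from $V$ by repeatedly deleting the smallest sink. A design *isolates* $G$ if, for every $R$ in this sequence and every non-sink $u$ of $G[R]$, one of its members satisfies (1). In that case Lemma 4.3 shows inductively that Algorithm 1 follows the peeling sequence. Each regression is then a structural equation, so the output is $G$.

**Theorem 4.4.** Let $G$ have out-degree at most $\Delta\ge1$, and let $0<\delta<1$. For each $j=1,\dots,\lceil\log_2(\Delta+1)\rceil$, draw $\lceil6\log(p^2/\delta)\rceil$ target sets, including each vertex independently with probability $2^{-j}$. With probability at least $1-\delta$ the resulting design isolates $G$. On this event, Algorithm 1 returns $G$ for every system on $G$.

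*Proof.* The peeling sequence does not depend on the design, so at most $p^2$ fixed pairs $(R,u)$ must be handled. Fix one, let $k=|\mathrm{ch}(u)\cap R|$, and take $q=2^{-j}$ with $2^{j-1}\le k<2^j$. A set drawn at this scale satisfies (1) with probability

$$kq(1-q)^k\ge\tfrac12(1-q)^{1/q-1}\ge\tfrac1{2e}>\tfrac16.\tag{2}$$

All sets at this scale therefore fail with probability at most $\delta/p^2$. A union bound finishes the proof. ∎

Taking $\Delta=p-1$ gives $O(\log^2p)$ experiments for all DAGs.

**Remark 4.1.** Gaussianity matters here only through Lemma 4.2. Its proof applies to positive continuous mechanisms whenever $f_v^\emptyset$, as a family indexed by any one parent, is complete for a dense set of values of the others. Examples are binary logistic models with nonzero weights, and additive Gaussian noise models whose regression functions are real analytic and depend on every parent. Theorem 4.4 holds for these models under (A2), with Step 2 returning the variables on which the conditional density depends.

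### 4.2 Identifiability under a Fixed Design

A *stopping set* of $\mathcal I$ is a set $W\subseteq V$ with $|W|\ge2$ such that $|I\cap W|\ne1$ for all $I\in\mathcal I$.

**Lemma 4.5.** Let $W\subseteq V$ with $|W|\ge2$. There are two centered systems whose graphs are oppositely ordered complete DAGs on $W$ and whose laws $P^I$ coincide whenever $|I\cap W|\ne1$.

*Proof.* Write $W=\{1,\dots,k\}$. Choose a unit vector $z\in\mathbb R^k$ with nonzero entries and $z_1^2>1/2$. Then $d_u=1-2\sum_{v>u}z_v^2$ is nonzero for $u=0,\dots,k$. Define an upper triangular matrix $B$ by

$$B_{uv}=z_v\quad(u<v),\qquad B_{uu}=\frac{d_u}{2z_u}.$$

Then $Bz=\frac12\mathbf 1$. For the reflection $H=\mathrm{Id}-2zz^T$, we obtain $B':=BH=B-\mathbf 1z^T$. This matrix is lower triangular, with

$$B'_{uv}=-z_v\quad(u>v),\qquad B'_{uu}=\frac{d_{u-1}}{2z_u}.$$

Define $X_W$ by $B^TX_W=\xi$, or equivalently by $B'^TX_W=H\xi$. For standard normal $\xi$, these are structural equations for the two complete DAGs, and both satisfy (A1).

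If $|I\cap W|\ne1$, there is a vector $x\perp z$ with support exactly $I\cap W$. In experiment $I$, let $\xi=\xi^0+x\zeta$, where $\xi^0\in\mathbb R^k$ and $\zeta\in\mathbb R$ are independent and standard normal. Factorize the resulting law along each of the two orders.

In the first order, $X_{<v}$ and $\xi_{<v}$ are related by a fixed invertible linear map. So the mechanism of $v$ is unchanged exactly when $\xi_v$ given $\xi_{<v}$ is standard normal. This holds if $x_v=0$. Otherwise the conditional variance is $1+x_v^2\mathrm{Var}(\zeta\mid\xi_{<v})>1$. Thus (A2) holds. Since $Hx=x$, the vector $H\xi$ has the same law as $\xi$, and the same argument applies to the reverse order. ∎

**Theorem 4.6.** A design identifies the class of all DAGs if and only if it has no stopping set. The least size of such a design is $p-1$. Both statements also hold for centered systems.

*Proof.* Necessity follows from Lemma 4.5.

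For sufficiency, let systems with mechanisms $f,\tilde f$ and graphs $G\ne\tilde G$ agree on $\mathcal I$. Let $W$ be the set of vertices whose parents differ in the two graphs. Outside $W$ the mechanisms are the same conditional densities, so

$$\prod_{v\in W}f_v^I=\prod_{v\in W}\tilde f_v^I\qquad(I\in\mathcal I).\tag{3}$$

If $W=\{v\}$, then $f_v^\emptyset=\tilde f_v^\emptyset$, and (A1) makes the parents equal. Hence $|W|\ge2$. If some $I\in\mathcal I$ has $I\cap W=\{v\}$, dividing (3) by its observational version gives $f_v^I/f_v^\emptyset=\tilde f_v^I/\tilde f_v^\emptyset$. Lemma 4.2 then makes the parents of $v$ equal, which is again impossible. So $W$ is a stopping set.

Now suppose that $\mathcal I$ has no stopping set. Starting from $W_1=V$, choose $I_j\in\mathcal I$ with $|I_j\cap W_j|=1$ and put $W_{j+1}=W_j\setminus I_j$. This produces $p-1$ distinct nonempty members. Conversely, the singletons $\{1\},\dots,\{p-1\}$ leave no stopping set. ∎

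For the singleton design, Lemma 4.2 gives $\mathrm{pa}(v)$ for $v<p$ directly from the density ratios. Dividing the observational density by these $p-1$ mechanisms gives the last one. Recovery thus takes polynomial time.

**Proposition 4.7.** For out-degree at most $\Delta$, we have $m_{\rm det}=\Theta(\Delta\log(2p/\Delta))$, also for centered systems. The upper bound is attained by one design that isolates every graph in the class.

*Proof.* For $j\le\lceil\log_2(\Delta+1)\rceil$, put $k_j=\min(2^j,p)$. There are at most $p(ep/k_j)^{k_j}\le(ep/k_j)^{2k_j}$ pairs $(u,D)$ with $u\notin D$ and $2^{j-1}\le|D|<2^j$. By (2) and a union bound, some family of $\lceil12k_j\log(ep/k_j)\rceil+1$ sets contains, for each pair, a set that avoids $u$ and meets $D$ once. Summing over $j$ gives the upper bound.

For the lower bound, Lemma 4.5 excludes stopping sets of size at most $\Delta+1$. In particular, at most one vertex is never targeted. Delete that vertex, or an arbitrary vertex if there is none. On the remaining $p-1$ vertices, every nonempty set of size at most $\Delta+1$ meets some member of the design exactly once.

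Clementi, Monti and Silvestri [4] show that a family on $n$ points with this property for sets of size at most $k$, where $2\le k\le n/64$, has $\Omega(k\log(n/k))$ members. Apply this with $k=\min(\Delta+1,\lfloor(p-1)/64\rfloor)$. Bounded values of $p$ affect only the constant. ∎

### 4.3 Polytrees

Despite Example 3.2, the classical designs remain valid within the class of polyforests.

**Proposition 4.8.** A design identifies the polyforests if and only if, for every two vertices, some member contains exactly one of them. Hence $m_{\rm det}=\lceil\log_2p\rceil$, also for centered systems.

*Proof.* Necessity is Lemma 4.5 with $|W|=2$.

For sufficiency, let systems on polyforests $G\ne\tilde G$ agree on the design. By (A1), the observational correlation along an edge has absolute value in $(0,1)$. The correlation of two vertices is the product along their connecting path if that path exists and has no collider, and is zero otherwise. Thus $P^\emptyset$ determines the skeleton, as the maximum spanning forest of the nonzero absolute correlations, and then the colliders [16, 18].

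Take an edge $u\to v$ of $G$ that is reversed in $\tilde G$. It belongs to no collider, so $\mathrm{pa}_G(v)=\{u\}$ and $\mathrm{pa}_{\tilde G}(u)=\{v\}$. Any edge into $u$ in $G$, or into $v$ in $\tilde G$, is therefore reversed too. Continuing in both directions gives a path $v_1\to\dots\to v_k$ in $G$ that is reversed in $\tilde G$ and is ancestral in both graphs.

Some $I\in\mathcal I$ contains exactly one end of this path. By symmetry, assume $v_1\notin I$, and let $v_i$ be the first target on the path. According to $G$, the law of $X_{v_{i-1}}$ is the same under $P^I$ and $P^\emptyset$. According to $\tilde G$, so is its conditional law given $X_{v_i}$, which has nonzero slope. These two facts force the mean and variance of $X_{v_i}$ to be unchanged. The joint law of the pair is then unchanged, contradicting (A2) for $v_i$ in $G$.

The condition says that the $p$ vertices have distinct binary membership vectors, which gives the count. ∎

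### 4.4 Graphs of Treewidth Two

The graphs in Lemma 4.5 are dense. We now obtain similar masking with sparse graphs, using the fact that a Gaussian random walk, given its endpoint, carries no further information about its drift.

A *frame* is a tuple $Q=(s,t,A,C)$ in which $\{s\},\{t\},A,C$ are disjoint nonempty sets of vertices. Their union is $W_Q$. A target set $I$ is *blind* to $Q$ if

$$I\cap W_Q=\emptyset,\qquad\text{or}\qquad |I\cap A|\ge2\ \text{ and }\ |I\cap C|\ge2.$$

A design is blind to $Q$ if all its members are.

**Lemma 4.9.** For every frame $Q$ there are systems $S_Q^+$ and $S_Q^-$ with different graphs, both of treewidth two and in-degree three, whose laws $P^I$ coincide for every $I$ blind to $Q$. With one additional vertex, the systems can be made centered, with treewidth at most three and in-degree at most four.

*Proof.* Let $\rho=1/2$. Enumerate $A$ as $a_1,a_2,\dots$ and $C$ as $c_1,c_2,\dots$, and call the last elements $a$ and $c$. With $X_{a_0}=X_{c_0}=0$, the observational equations of $S_Q^+$ are

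$$
\begin{aligned}
X_s&=\varepsilon_s,&\omega_s&=1,\\
X_{a_i}&=X_{a_{i-1}}+\rho X_s/|A|+\varepsilon_{a_i},&\omega_{a_i}&=(1-\rho^2)/|A|,\\
X_{c_i}&=X_{c_{i-1}}+\rho X_a/|C|+\varepsilon_{c_i},&\omega_{c_i}&=(1-\rho^2)/|C|,\\
X_t&=\rho X_c-\rho(X_s-\rho X_a)+\varepsilon_t,\quad&\omega_t&=(1-\rho^2)^2.
\end{aligned}
$$

Define $S_Q^-$ by exchanging $(s,A)$ with $(t,C)$. The first graph contains $s\to t$, and the second contains $t\to s$.

In the first graph, delete the vertices of $A\setminus\{a\}$ in order, then those of $C\setminus\{c\}$, and then $s$. At its deletion each vertex has two neighbors, and they are adjacent. A triangle remains, so the treewidth is two. The largest in-degree is three. The second graph is symmetric.

*Observational laws.* In $S_Q^+$, the variables $X_s,X_a,X_c$ form a Markov chain with unit variances and neighbor correlations $\rho$. The residual $X_s-\rho X_a$ has variance $1-\rho^2$ and is independent of $(X_a,X_c)$. It follows that $(X_s,X_a,X_c,X_t)$ has the symmetric Toeplitz covariance matrix with first row

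$$(1,\ \rho,\ \rho^2,\ 2\rho^3-\rho).$$

This matrix is invariant under reversal, so the four variables have the same law in $S_Q^-$.

In both systems,

$$X_{a_i}-X_{a_{i-1}}-\frac{X_a}{|A|}=\varepsilon_{a_i}-\frac1{|A|}\sum_{v\in A}\varepsilon_v,\tag{4}$$

and likewise for $C$. The errors within $A$ have equal variances, so the right-hand sides are independent of their sum. The same holds within $C$. The four variables above depend only on these two sums and on $\varepsilon_s,\varepsilon_t$. Hence the two vectors (4) are independent of each other and of those four variables, and their laws are the same in both systems. Together these quantities determine $X_{W_Q}$, so the observational laws agree.

*Interventions.* Let $I$ be blind to $Q$ and meet $W_Q$. Put $\sigma=\mathbf 1\{s\in I\}$ and $\tau=\mathbf 1\{t\in I\}$. Since $I$ has at least two elements in each of $A$ and $C$, there are numbers $(x_v)_{v\in A\cup C}$, nonzero exactly for $v\in I$, with

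$$\sum_{v\in A}x_v=\tau-\rho\sigma,\qquad\sum_{v\in C}x_v=\sigma-\rho\tau.\tag{5}$$

Within $W_Q$, change only the intercepts, as follows.

| | $\nu_s$ | $\nu_v$ for $v\in A\cup C$ | $\nu_t$ |
|---|---|---|---|
| $S_Q^+$ | $\sigma$ | $x_v$ | $(1-\rho^2)\tau$ |
| $S_Q^-$ | $(1-\rho^2)\sigma$ | $x_v$ | $\tau$ |

Condition (A2) holds. Substitution shows that $(X_s,X_a,X_c,X_t)$ has mean $(\sigma,\tau,\sigma,\tau)$ in both systems. The left side of (4) has mean $x_{a_i}-|A|^{-1}\sum_{v\in A}x_v$ in both, and similarly for $C$. Thus all means agree. The covariances are unchanged, so the laws agree.

*Centered version.* Let $\nu^*$ be the intercept vector in the table for $\sigma=\tau=1$, with $x_v=(1-\rho)/|A|$ on $A$ and $x_v=(1-\rho)/|C|$ on $C$. These values satisfy (5), and in each system $\nu^*$ has no zero entry.

Add a centered source $o$ as a parent of every vertex of $W_Q$. For blind $I$, including $I=\emptyset$, replace each intercept $\nu_v^I$ by the term $(\nu_v^*+\nu_v^I)X_o$. Conditions (A1) and (A2) hold. By linearity, the conditional laws given $X_o$ agree in the two systems. Treewidth and in-degree increase by at most one. ∎

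**Proposition 4.10.** For DAGs of treewidth at most two and in-degree at most three, $m_{\rm det}\ge(p-3)/4$. For centered systems of treewidth at most three and in-degree at most four, $m_{\rm det}\ge(p-4)/4$.

*Proof.* Consider a design of size $m$ with $p\ge4m+4$. Choose a maximal family $\mathcal F$ of its nonempty members whose union $U$ has at most $4|\mathcal F|$ elements. By maximality, any $k\ge1$ of the other nonempty members cover more than $4k$ vertices outside $U$.

Hall's theorem therefore assigns to each of these other members four of its elements outside $U$, with no vertex assigned twice. Put two of each four into $A$ and two into $C$. At least four vertices are still unassigned and outside $U$. Use two as $s,t$ and add one to each of $A,C$.

The design is blind to this frame, so Lemma 4.9 applies. In the centered case, first set one vertex aside for $o$. ∎

### 4.5 Lower Bounds for Randomized Designs

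Proposition 4.10 chooses the frame after seeing the design. Against a random design we need a short list of frames fixed in advance. The following lemma is proved in Appendix A.

**Lemma 4.11.** For all sufficiently large $\ell$, there is a family of at most $\ell^3$ frames on $\ell$ vertices such that every design of size at most $(\log\ell)^2/720$ is blind to one of them.

**Lemma 4.12.** Suppose that $N$ pairs of systems on a common vertex set are given, with different graphs within each pair. Suppose that for every design of size at most $m$, some pair agrees on it. If $V$ contains $k$ disjoint copies of this vertex set, then every learner of size $m$ has success probability at most $e^{-k/(2N)}$ on some product of $k$ of these systems.

If all $2N$ systems have the same observational law, this remains true when the learner sees $P^\emptyset$ before drawing its design.

*Proof.* In each copy, choose a pair and one of its two members, uniformly and independently. Use the trace of $I$ on each copy as its target set. These choices are independent of the design. Under the last hypothesis this remains so when $P^\emptyset$ is revealed.

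Call a copy *unresolved* if its pair agrees on the trace of the design. Given the design, the copies are unresolved independently, each with probability at least $1/N$.

Condition also on the pairs, and suppose that $b$ copies are unresolved. The $2^b$ choices of members in these copies give identical data and distinct graphs. The learner thus succeeds with conditional probability at most $2^{-b}$. Its average success probability is at most $\mathbb E\,2^{-b}\le(1-\frac1{2N})^k$, and some product system does no better than the average. ∎

**Theorem 4.13.** There is an absolute constant $\kappa>0$ such that, for all sufficiently large $p$, every learner of size at most $\kappa\log^2p$ has success probability at most $\exp(-p^{1/9}/3)$ on some system in each of the following settings:

1. The treewidth is at most two and the in-degree at most three.
2. The system is centered, the treewidth is at most three and the in-degree at most four.
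3. The DAG is arbitrary, and the learner is given $P^\emptyset$ before it draws its design.

*Proof.* Put $\ell=\lfloor p^{1/9}\rfloor$ and take the frames of Lemma 4.11. In each setting we construct one pair per frame, on a common set of at most $\ell^5$ vertices. Lemma 4.12 with $k=\ell^4$ and $N\le\ell^3$ then bounds the success probability by $e^{-\ell/2}$. For the first two settings, the pairs are those of Lemma 4.9.

For the third, we embed all frames in a single observational law. Let $\Sigma_Q$ be the observational covariance of $X_{W_Q}$ in $S_Q^\pm$, and let $M$ exceed every eigenvalue of every $\Sigma_Q$. Give the $\ell$ original variables independent $\mathcal N(0,M)$ laws. For each frame add $|W_Q|$ new variables

$$Z_Q=D_QX_{W_Q}+\xi_Q,\qquad D_Q=(\Sigma_Q^{-1}-M^{-1}\mathrm{Id})^{1/2},$$

with independent standard normal vectors $\xi_Q$. This defines one nonsingular Gaussian law on at most $\ell+\ell^4$ variables. Under it, $\mathrm{Cov}(X_{W_Q}\mid Z_Q)=\Sigma_Q$ for every $Q$.

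Given a frame and a sign, order the variables as follows: first $Z_Q$, then $W_Q$ in a topological order of $S_Q^\pm$, then the rest. Order the first and last groups identically for both signs. Successive regression gives a DAG and observational mechanisms satisfying (A1).

Vertices outside $W_Q$ have the same predecessors for both signs, and hence the same mechanisms. The residual $X_{W_Q}-\mathbb E[X_{W_Q}\mid Z_Q]$ is independent of $Z_Q$ and has covariance $\Sigma_Q$. So the equations within $W_Q$ are those of $S_Q^\pm$ plus linear terms in $Z_Q$. In particular, the two graphs differ.

For a target set blind to $Q$, add the intercepts of Lemma 4.9. For both signs they translate the conditional law of $X_{W_Q}$ given $Z_Q$ by the same vector. All other targets receive the same default modification. The joint laws therefore agree, as required. ∎

For polyforests, take $\ell=\lfloor p^{1/3}\rfloor$ and the $\binom\ell2$ pairs given by Lemma 4.5 with $|W|=2$. If $2^m<\ell$, every design of size $m$ leaves two vertices with the same membership vector. Lemma 4.12 with $k=\ell^2$ bounds the success probability by $1/e$. Hence $m_{\rm rand}\ge\log_2\ell$. Together with $m_{\rm rand}\le m_{\rm det}$, this completes the proof of Theorem 4.1.

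**Remark 4.2.** With finite samples, the obstruction is not confined to a null set. Suppose that a learner in the first two settings receives $n$ samples per experiment, for any fixed $n$. Its success probability is continuous in the parameters, so it stays below $2\exp(-p^{1/9}/3)$ on a nonempty open set of systems on the hard graph. Assuming genericity therefore does not restore a uniform guarantee with $O(\log p)$ experiments.

**Remark 4.3.** The second logarithm is the cost of letting a target respond differently in different experiments. Suppose instead that each vertex has one modified mechanism, fixed in advance. Including or omitting a child of $u$ then changes the log density ratio in Lemma 4.3 by a function that depends on $x_u$. At least one of the two outcomes depends on $x_u$, so a uniformly random target set exposes a non-sink with probability at least $1/4$. In this smaller model, Algorithm 1 needs only $O(\log(p/\delta))$ random experiments.

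## 5 Learning from Finite Samples

We now consider centered systems. Let $e_v$ be the $v$-th unit vector, and let $B^I$ be the matrix with columns

$$b_v^I=\Big(e_v-\sum_{u\in\mathrm{pa}(v)}\lambda_{uv}^Ie_u\Big)\Big/\sqrt{\omega_v^I}.$$

For known $L\ge1$ and $\beta,\gamma\in(0,1]$, assume the following for all $I\in\mathcal I$.

a) Every variable has variance at most one under $P^I$.

b) Every row and every column of $B^I$ has $\ell_1$-norm at most $L$.

c) Every edge $u\to v$ has $|B_{uv}^\emptyset|\ge\beta$.

d) Every target $v\in I$ has $\|b_v^I-b_v^\emptyset\|_\infty\ge\gamma$.

Conditions c) and d) quantify (A1) and (A2). They place no lower bound on partial correlations or on the combined effect of several interventions.

Let $\hat\Sigma^I$ be the empirical second-moment matrix in experiment $I$, and put $\eta=\beta^2\gamma/(10L^5)$. In the sample version of Algorithm 1, declare $u$ stable in $R$ if the following linear program in $w\in\mathbb R^R$ is feasible:

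$$\|w\|_1\le L^2,\qquad\|\hat\Sigma^I_{RR}w-e_u\|_\infty\le L^2\eta\quad\text{for all }I\in\mathcal I\text{ with }u\notin I.\tag{6}$$

In Step 2, take any feasible $w$ and return the vertices $v\ne u$ with $|w_v|>\beta/2$. At most $p^2$ linear programs are solved.

**Theorem 5.1.** Suppose that $\mathcal I$ isolates $G$ and that a centered system on $G$ satisfies a)–d). There is an absolute constant $\kappa'$ such that, if every experiment has at least

$$\kappa'\,\frac{L^{10}}{\beta^4\gamma^2}\,\log\frac{p|\mathcal I|}{\delta}$$

independent samples, the sample version of Algorithm 1 returns $G$ with probability at least $1-\delta$.

The proof is in Appendix B. If $L$, $1/\beta$ and $1/\gamma$ are polynomial in $p$, Theorems 4.4 and 5.1 learn any DAG from $O(\log^2p)$ experiments in polynomial time and with polynomially many samples. If these quantities are constant, the out-degree is at most $L/\beta$. Proposition 4.7 then gives a fixed design with $O(\log p)$ experiments, each requiring $O(\log p)$ samples.

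## 6 Conclusion

For fully observed linear Gaussian models, soft interventions with known targets can replace faithfulness altogether, provided that they change the mechanisms they target. With one batch of experiments the cost is $\Theta(\log^2p)$ if the design is randomized and $p-1$ if it is not. The logarithmic cost familiar from the faithful setting survives for polytrees and is lost at treewidth two.

Three questions remain open.

*Adaptive designs:* Seeing the observational law first does not help for arbitrary DAGs. Our lower bounds do not cover designs that react to earlier interventional outcomes.

*Centered models:* Our construction of treewidth two shifts means. For centered systems we have settled treewidth one and treewidth at least three, but not treewidth two.

*Sample size:* We have not determined the optimal dependence on $L$, $\beta$ and $\gamma$ in Theorem 5.1.

## Appendix A. A Small Family of Frames

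*Proof of Lemma 4.11.* The greedy ordering and the averaging over scales follow the method of [1]. Throughout, $\ell$ is sufficiently large and $m=\lfloor(\log\ell)^2/720\rfloor$.

Let $J$ be the number of integer powers of two in $[\ell^{-0.9},\ell^{-0.8}]$, so that $(\log\ell)/10\le J\le\log\ell$. Draw $q$ uniformly among these powers. Given $q$, draw $A$ and $C$ independently, each containing every vertex independently with probability $q$. Draw $s$ and $t$ independently and uniformly.

We claim that, for any fixed list of $m$ sets, with probability at least $1/\ell$ the tuple $(s,t,A,C)$ is a frame to which all the sets are blind.

*Ordering the sets.* Order the list so that $I_i$ has, among $I_i,\dots,I_m$, the fewest elements outside $I_1\cup\dots\cup I_{i-1}$. Call this number $n_i$, and put $N_i=\max_{j\le i}n_j$.

For a given $q$, call $i$ *small* if $qN_i\le4$ and *large* otherwise. The small indices form an initial segment. Let $U$ be the union of their sets. Then

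$$|U|\le\sum_{i\text{ small}}N_i,\qquad |I_i\setminus U|\ge N_i\quad\text{for large }i.\tag{7}$$

For the second inequality, write $N_i=n_j$ with $j\le i$. Then $j$ is large, so $U\subseteq I_1\cup\dots\cup I_{j-1}$. The greedy choice of $I_j$ gives $|I_i\setminus U|\ge n_j$.

*One random set.* Call $A$ *good* if it avoids $U$ and contains at least two elements of $I_i\setminus U$ for every large $i$. It avoids $U$ with probability $(1-q)^{|U|}\ge e^{-2q|U|}$.

For large $i$, put $x=qN_i>4$. By (7) and Chebyshev's inequality for a binomial variable with mean $x$,

$$\Pr\big(|A\cap(I_i\setminus U)|\ge2\big)\ge1-\frac{x}{(x-1)^2}\ge1-\frac2x\ge e^{-4/x}.$$

These events are increasing and depend only on vertices outside $U$. By Harris's inequality, increasing events under a product measure are positively correlated. Therefore

$$\Pr(A\text{ is good}\mid q)\ge\exp\Big(-\sum_{i=1}^m\varphi(qN_i)\Big),\qquad
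\varphi(x)=\begin{cases}2x,&x\le4,\\4/x,&x>4.\end{cases}$$

*Choosing the scale.* For every $N\ge0$, the sum of $\varphi(qN)$ over all integer powers of two is at most $16+2=18$. Hence one of our $J$ values of $q$ satisfies

$$\sum_i\varphi(qN_i)\le\frac{18m}{J}\le\frac{\log\ell}4.$$

Condition on this value. Both $A$ and $C$ are good with probability at least $\ell^{-1/2}$. Moreover $|U|\le4m/q=o(\ell)$, so $s$ and $t$ both avoid $U$ with probability at least $1/2$, independently of $A$ and $C$.

The tuple fails to be a frame with probability at most

$$\ell q^2+2(1-q)^\ell+4q+1/\ell=O(\ell^{-0.6}).$$

Thus, with conditional probability at least $\ell^{-1/2}/4$, it is a frame that misses every small set, while every large set meets both $A$ and $C$ at least twice. Unconditionally, the probability is at least $\ell^{-1/2}/(4J)\ge1/\ell$. This proves the claim.

*One family for all designs.* Draw $\ell^3$ independent tuples and discard those that are not frames. A fixed list is blind to none of the remaining frames with probability at most $e^{-\ell^2}$. There are only $2^{\ell m}<e^{\ell^2}$ lists, so some outcome works for all of them. Smaller designs are covered by padding with empty sets. ∎

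## Appendix B. Notes on Consistency

*Proof of Theorem 5.1.* Let $\Sigma^I$ be the covariance matrix of $P^I$. By a), Bernstein's inequality for products of Gaussian variables, and a union bound, with probability at least $1-\delta$ all entries of all matrices $\hat\Sigma^I-\Sigma^I$ are at most $\eta$ in absolute value. We work on this event. Condition a) also gives $B^I_{vv}\ge1$.

Let $R$ belong to the peeling sequence. Since $R$ is ancestral,

$$K^I:=(\Sigma^I_{RR})^{-1}=\sum_{v\in R}b_v^I(b_v^I)^T,$$

with vectors restricted to $R$. By b), each row of $K^I$ has $\ell_1$-norm at most $L^2$. Any solution $w$ of (6) satisfies $\|\Sigma^I_{RR}w-e_u\|_\infty\le2L^2\eta$ whenever $u\notin I$. Multiplying by $K^I$ gives

$$\|w-K^Ie_u\|_\infty\le2L^4\eta=\frac{\beta^2\gamma}{5L}\qquad(I\in\mathcal I,\ u\notin I).\tag{8}$$

*Sinks are accepted.* If $u$ is a sink of $G[R]$, then $K^Ie_u=B_{uu}^\emptyset b_u^\emptyset$ whenever $u\notin I$. This vector has $\ell_1$-norm at most $L^2$ and solves (6). Its entries at the parents of $u$ have absolute value at least $\beta$, and its other entries outside $u$ vanish. By (8), thresholding any solution at $\beta/2$ returns $\mathrm{pa}(u)$.

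*Other vertices are rejected.* If $u$ is not a sink, choose $I$ satisfying (1), and let $v$ be the only targeted child of $u$ in $R$. Write $r=B^\emptyset_{uv}$ and $r'=B^I_{uv}$. Then

$$y:=K^Ie_u-K^\emptyset e_u=r'b_v^I-rb_v^\emptyset.$$

Since $y_u=r'^2-r^2$ and $|r|\ge\beta$, there is a sign $\sigma\in\{-1,1\}$ with $|r'-\sigma r|\le\|y\|_\infty/\beta$. The identity

$$r(\sigma b_v^I-b_v^\emptyset)=y-(r'-\sigma r)b_v^I$$

now yields

$$\beta\,\|\sigma b_v^I-b_v^\emptyset\|_\infty\le\frac{2L}{\beta}\|y\|_\infty.$$

The norm on the left is at least $\gamma$. For $\sigma=1$ this is d), and for $\sigma=-1$ its $v$-th coordinate has absolute value at least $2$. Thus $\|y\|_\infty\ge\beta^2\gamma/(2L)$. A solution of (6) would give $\|y\|_\infty\le2\beta^2\gamma/(5L)$ by (8), so none exists.

At every step the accepted vertices are exactly the sinks. The algorithm therefore follows the peeling sequence and recovers every parent set. ∎
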